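# Bi-Level Online Provisioning and Scheduling under Hard Budgets: Minimax Regret and a Separation between One and Two Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an operator who reserves a resource budget for each of $K$ episodes, under adversarial provisioning costs and quadratic switching costs, while a scheduler spends the budget over $T$ slots of an unknown Markov decision process (MDP). The existing theory enforces the budget only in expectation and restarts the system in every episode. We require the budget to hold on every sample path and let the state carry over. The optimal scheduling loss is then non-convex in the budget, and we determine by how much. Under a coupling condition on the dynamics, its convexity defect is $O(1)$ for one resource and can be of order $\sqrt T$, but no larger, for two or more. This defect governs the difficulty of learning. When all costs are on the same scale, the minimax regret is $\tilde\Theta(\sqrt{KT}+T)$ for one resource and $\tilde\Theta(T^{3/4}\sqrt K+T)$ for any fixed number of resources above one. The second lower bound holds even for known dynamics. Our algorithm never exceeds a budget and needs no Slater constant.

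## I. Introduction

A network slice is managed on two time scales. The operator reserves bandwidth or compute every few seconds or minutes, and pays both for the reservation and for changing it. The scheduler spends the reservation every millisecond, reacting to queues and channels. Liu, Koksal and Shi [1] modeled this as online convex optimization (OCO) on top of a constrained MDP (CMDP) whose threshold is the upper-level decision. For $S$ states, $A$ actions and Slater constant $\gamma$, they give the regret bound $\tilde O(ST^3\sqrt{AK}/\gamma)$. They ask for a tighter dependence on the problem parameters and for a treatment of several slices.

Two features of the physical system lie outside that model. A scheduler cannot use resource blocks that were not reserved, whereas a CMDP limits only their expected number. Also, a backlog remains in the queue when an episode ends. In addition, $T$ is typically in the thousands, so the exponent of $T$ matters as much as that of $K$.

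At the upper level, strongly convex losses allow regret logarithmic in $K$ [2]. Lazy algorithms control the number of switches [3]–[5], and perturbed leaders handle non-convex losses [6]. Generic non-convex bounds scale with the diameter of the decision set, which here gives $T\sqrt K$.

At the lower level, safe CMDP learning deals with expected constraints and a given threshold [7], [8]. Almost-sure constraints can be handled by adding the remaining budget to the state [9], and continuing MDPs by optimism [10]. These works do not describe how the optimal loss varies with the budget. Exact convexity is known for particular inventory and maintenance models [11], [12]. For exogenous independent requests, online allocation comes within an instance-dependent constant of the hindsight optimum [13], [14], which yields near-convexity even with several resources. These results do not cover general controlled dynamics.

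We study the bi-level problem with hard budgets and no resets. This raises two difficulties. *(i) Duality is lost.* The subgradient feedback of [1] rests on mixing policies that have different budgets, which a hard constraint forbids. *(ii) The operator must hedge between distant budgets.* Jumping between them incurs a large quadratic cost, while staying between them incurs the non-convexity. Our contributions are the following.

- **Structure (Theorem 1).** With one resource, the optimal loss is convex up to a constant independent of $T$. With two or more, the worst-case defect is $\Theta(\sqrt T)$. No non-degeneracy condition is needed.
- **Algorithm (Theorem 2).** We turn a defect $\kappa$ into a regret of $\tilde O(\sqrt{KT\kappa}+T)$, with explicit additional terms for large switching costs. For one resource, the leading term has the order $\sqrt{KT}$ of unconstrained learning over $KT$ slots. The same rate holds for several single-resource slices that share a capacity (Corollary 1).
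- **Optimality (Theorem 3).** Both rates are optimal in $K$ and $T$ up to logarithms. A scheduler that draws on two budgets is therefore harder to provision, by a factor $T^{1/4}$, than a scheduler that draws on one.

We assume time-homogeneous dynamics with a coupling property, and we bound expected regret. The model of [1] allows time-inhomogeneous dynamics, so neither result contains the other.

*Notations:* Vector inequalities, floors and $(\cdot)^+$ are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{TV}$ is total variation distance. We put $\iota=\ln(3SAKT)$. The symbol $\lesssim$ hides factors depending only on the parameters $m,D,H,F,\theta,\beta$ of Sec. II, and $\tilde O$ also hides powers of $\iota$.

## II. Problem Formulation

### A. Upper-Level Budget Provisioning

There are $m$ resources, and a slot can consume at most $D$ units of each. Before episode $k$ starts, and before its first state is seen, the agent selects $b_k$ from a compact convex set $\mathcal B\subseteq[0,DT]^m$. It pays $f_k(b_k)+\alpha\|b_k-b_{k-1}\|^2$, where $b_0=0$ and $\alpha\ge0$.

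The sequence $f_1,\dots,f_K$ is arbitrary but fixed in advance, and $f_k$ is revealed after episode $k$. Each $f_k$ is $(\theta/T)$-strongly convex and satisfies $|f_k(x)-f_k(y)|\le F\|x-y\|_1$. Curvature of order $1/T$ is the most that bounded marginal prices permit on a domain of size $T$.

### B. Lower-Level Stateful Scheduling

The MDP has $S$ states, $A$ actions and an unknown kernel $P(\cdot\mid s,a)$. The loss $l(s,a)\in[0,1]$ and the consumption $d(s,a)\in\{0,\dots,D\}^m$ are known. Every state has an *idle* action with $d=0$. The system is never reset, so $s_{k+1,1}=s_{k,T+1}$.

Without resets, some condition must exclude permanent traps. Ours says that one copy of the system can catch up with another without outspending it.

**Definition 1.** A kernel is *$H$-trackable* if there is $\varphi:\mathcal S^2\to[0,H]$ with $\varphi(s,s)=0$ and the following property. For all $s\ne s'$ and all $a$, there are an action $a'$ with $d(s',a')\le d(s,a)$ and a coupling $(\sigma,\sigma')$ of $P(\cdot\mid s,a)$ and $P(\cdot\mid s',a')$ such that
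$$\mathbb E\,\varphi(\sigma,\sigma')\le\varphi(s,s')-1 .$$

We assume that $P$ is $H$-trackable for a known $H\ge1$. This holds if any two transition laws are within total variation $1-1/H$: take $a'$ idle and $\varphi=H\mathbf 1\{s\neq s'\}$.

It also holds for a finite-buffer queue whose arrivals can exceed the maximal service, such as the Poisson queue of [1]. Give both copies the same actions and arrivals, and let $\varphi$ be the worst-case expected meeting time. Here $H$ may grow quickly with the buffer size, but it does not depend on $K$ or $T$.

### C. Cross-Level Coupling

The scheduler must satisfy
$$\sum\nolimits_{t=1}^T d(s_{k,t},a_{k,t})\le b_k\quad\text{for every $k$, on every sample path.}\tag{1}$$
With a weight $\beta>0$, the cost of episode $k$ is
$$C_k=f_k(b_k)+\alpha\|b_k-b_{k-1}\|^2+\beta\sum\nolimits_{t=1}^T l(s_{k,t},a_{k,t}).$$

### D. Performance Metric

Let $J_K(b)$ be the least expected loss over all $KT$ slots among history-dependent schedulers that know $P$ and obey (1) with $b_k\equiv b$. The regret is
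$$\mathrm{Reg}=\mathbb E\sum_{k=1}^K C_k-\mathrm{OPT},\qquad \mathrm{OPT}=\inf_{b\in\mathcal B}\Big\{\sum_{k=1}^K f_k(b)+\beta J_K(b)\Big\}.$$
The benchmark pays no switching cost. For $\alpha$ of order $1/T$, each of the three terms of $C_k$ varies on the scale $T$. Our bounds cover every $\alpha\ge0$.

## III. Motivating Example

*a) One resource (expected budgets underprovision).* In each slot, $0$ or $2$ packets arrive with equal probability. Serving a packet uses one unit, and dropping it costs $1$. Let $f_k(b)=b/4+(b-T)^2/(2T)$.

Under an expected constraint, the drop cost is $(T-b)^+$ and the best budget is $T$. Under (1), the central limit theorem shows that the budget $T+z\sqrt T$ costs
$$T/4+\sqrt T\,\big(z/4+\mathbb E(\mathcal N-z)^++o(1)\big),$$
where $\mathcal N$ is standard normal. The function $z/4+\mathbb E(\mathcal N-z)^+$ has slope $-1/4$ at zero. So the CMDP-optimal budget has regret $\Omega(K\sqrt T)$, even with a perfect scheduler.

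*b) Two resources (traffic shaping).* Now let the scheduler be able to shape the traffic. A shaped slot carries exactly one packet, but with small probability $\epsilon$ it also generates a signaling message, which needs a second resource.

A signaling budget of $u\epsilon T$ allows shaping for a fraction $u$ of the episode. The remaining traffic fluctuates by $\sqrt{(1-u)T}$, which is *concave* in $u$. It can therefore be good to buy full shaping or none, and bad to buy half. This example gives our lower bound.

## IV. Bi-Level Algorithm Design

### A. The Effective Loss of a Hard Budget

For a terminal cost $h:\mathcal S\to\mathbb R$ and a remaining budget $r\in\mathbb R_+^m$, put $V^h_{T+1}(s,r)=h(s)$ and
$$V_t^h(s,r)=\min_{a:\,d(s,a)\le r}\Big\{l(s,a)+\mathbb E_{\sigma\sim P(\cdot\mid s,a)}V^h_{t+1}\big(\sigma,r-d(s,a)\big)\Big\}.\tag{2}$$
This depends on $r$ only through $\lfloor r\rfloor$. We will apply the next two results to learned models too. They therefore concern any $H$-trackable kernel and any loss with values in an interval of length $\Lambda$. Call $h$ *admissible* if $h(s')-h(s)\le\Lambda\varphi(s,s')$ for all $s,s'$.

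**Lemma 1 (Sensitivity).** *For admissible $h$,*
$$V_t^h(s',r')-V_t^h(s,r)\le\Lambda\Big[\varphi(s,s')+(H+1)\big\|(\lfloor r\rfloor-\lfloor r'\rfloor)^+\big\|_1\Big].\tag{3}$$
*For each $b\ge0$ there are a number $L(b)$ and an admissible $h_b$, both depending only on $\lfloor b\rfloor$, such that for all $s$,*
$$V_1^{h_b}(s,b)=L(b)+h_b(s).\tag{4}$$
*Moreover,*
$$|V_1^0(s,b)-L(b)|\le\Lambda H,\qquad |J_K(b)-KL(b)|\le\Lambda H.\tag{5}$$

Thus $L(b)$ is the optimal long-run loss per episode. Its *convexity defect* is
$$\mathrm{def}(L)=\sup_{x,y\ge0}\Big\{L\Big(\frac{x+y}2\Big)-\frac{L(x)+L(y)}2\Big\}.$$

**Theorem 1 (Convexity defect).**

*(a) If $m=1$, then $\mathrm{def}(L)\le\Lambda\,\big(3H+(H+1)D/2\big)$.*

*(b) For every $m$, $\mathrm{def}(L)\lesssim\Lambda\sqrt T$.*

*(c) For $m\ge2$ and all large $T$, some instance with $S=4$, $D=2$ and $H=\Lambda=1$ has $\mathrm{def}(L)\ge\sqrt T/25$.*

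*Proof sketch.* Let two systems with the midpoint budget imitate the optimal systems for $x$ and $y$. With one resource, the imitator of the richer system cannot run out before its remaining budget meets that of the poorer system. At that moment the imitators exchange roles, at a constant cost. In higher dimensions the budgets need not meet, and we instead smooth the value function at scale $\sqrt T$. Appendix A proves Lemma 1 and parts (a) and (b). Appendix D proves (c). ∎

From now on,
$$\kappa=\begin{cases}1,&m=1,\\ \sqrt T,&m\ge2,\end{cases}\qquad \chi=(1+\alpha\kappa)^{1/4}.$$

### B. Upper Level Provisioning via a Softened Perturbed Leader

After episode $k$, the lower level returns an estimate $\tilde L_k$ of the whole function $L$. Put
$$g_k=f_k+\beta\tilde L_k,\qquad \Phi_k=\sum\nolimits_{j<k}g_j .$$
Let $X$ contain one point from each nonempty set $\mathcal B\cap K^{-1}(z+[0,1)^m)$, $z\in\mathbb Z^m$. Then $\ln|X|\lesssim\iota$. Points of one cell have the same floor, so the representative $x\in X$ of any $b\in\mathcal B$ satisfies
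$$|g_k(x)-g_k(b)|\le mF/K\quad\text{for all }k.\tag{6}$$

The lower level divides time into *epochs*, during which its model is fixed. Episodes $2,\dots,K$ are further divided into *blocks*. Within an epoch, the blocks have nominal lengths $1,2,4,\dots$, and the last one is cut short when the epoch ends.

> **Algorithm 1: Hard-budget provisioning.** Choose any $b_1\in X$. At the start of a block of nominal length $n$, draw independent $\omega_x\sim\mathrm{Exp}(1)$ for $x\in X$, and set
> $$\eta=\frac1{\chi\sqrt{nT\kappa}},\qquad\tau=\frac1{\max\{2,\eta n\kappa\}}.$$
> In each episode $k$ of the block:
> 1. Form the distribution $\mu_k(x)\propto\big(e^{-\eta\Phi_k(x)}/\omega_x\big)^{1/\tau}$ on $X$.
> 2. If some $x$ has $\mu_k(x)\ge1-\delta$, where $\delta=1/(4KT)$, call the episode *settled* and set $b_k=x$. Otherwise set $b_k=\sum_x\mu_k(x)\,x$.

The random vector $\mu_k$ follows the Gumbel-softmax law of [15], [16]. As $\tau\to0$, the rule becomes a perturbed leader, which jumps between good budgets. A small positive $\tau$ spreads each jump over several episodes, while the budget is still rarely in transit.

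### C. Lower Level Learning under a Hard Budget

We use exploration bonuses with the doubling rule of [10]. The learned model is itself required to be trackable, so Theorem 1 applies to the function that the upper level receives.

> **Algorithm 2: Optimistic scheduling.** After the first state of an epoch is observed, let $N(s,a)$ be the visit counts and $\hat P$ the empirical kernel.
> 1. Choose an $H$-trackable $\tilde P$ with $\mathrm{TV}\big(\tilde P(\cdot|s,a),\hat P(\cdot|s,a)\big)\le\sqrt{S\iota/N(s,a)}$ at all visited pairs. If none exists, choose any $H$-trackable kernel.
> 2. Set $\rho=\min\{1,2\sqrt{S\iota/N}\}$, with $\rho=1$ at unvisited pairs, and $\tilde l=l-H\rho$.
> 3. In each episode $k$ of the epoch, let $\tilde L_k(\cdot)$ and $\tilde h_k=\tilde h_{b_k}$ be given by Lemma 1 for $(\tilde P,\tilde l)$, with $\Lambda=H+1$. Starting from $r=b_k$, play the minimizing actions in (2) for this model and terminal cost $\tilde h_k$.
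> 4. End the epoch after the first episode by whose end some pair has received more than $N(s,a)$ visits within the epoch.

We study regret only and make no claim about running time.

## V. Regret Analysis and Budget Guarantee

### A. Regret Decomposition

Write $\Phi_k^*=\min_X\Phi_k$. Then $\mathrm{Reg}=\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}$, where
$$\begin{aligned}
\mathrm{(I)}&=\beta\,\mathbb E\sum\nolimits_k\Big[\sum\nolimits_t l(s_{k,t},a_{k,t})-\tilde L_k(b_k)\Big],\\
\mathrm{(II)}&=\mathbb E\Big[\sum\nolimits_k\big(g_k(b_k)+\alpha\|b_k-b_{k-1}\|^2\big)-\Phi^*_{K+1}\Big],\\
\mathrm{(III)}&=\mathbb E\,\Phi^*_{K+1}-\mathrm{OPT}.
\end{aligned}$$
These are the scheduling regret, the provisioning regret, and the error of the estimated benchmark. Let $M$ be the number of $k\ge2$ with $b_k\ne b_{k-1}$.

### B. Lower-Level Regret Bound

**Lemma 2.** *We have $\mathrm{(I)}\lesssim S\sqrt{AKT\iota}+SAT\iota+\mathbb EM$ and $\mathrm{(III)}\lesssim1$.*

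The term $\mathbb EM$ arises because there are no resets. The terminal cost prices the state left to the next episode, and these prices cancel as long as the budget and the model stay the same. The proof is in Appendix B.

### C. Upper-Level Regret Bound

**Lemma 3.** *Both $\mathrm{(II)}$ and $\mathbb EM$ are $\tilde O\big(\chi\sqrt{SAKT\kappa}+SA(T+\alpha T^2)\big)$.*

*Proof sketch.* Curvature $1/T$ outweighs a defect $\kappa$ at distances beyond $\sqrt{T\kappa}$. Competitive budgets thus lie within that distance of each other, and hedging among them costs $\sqrt{KT\kappa}$. About a fraction $\tau$ of the episodes is unsettled, at a cost of $\kappa$ each, while the switching cost is proportional to $1/\tau$. Balancing the two gives the factor $\chi$. The complete proof is in Appendix C. ∎

### D. Final Regret Bound and Budget Guarantee

**Theorem 2.** *Algorithms 1 and 2 satisfy (1) on every sample path, and*
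$$\mathrm{Reg}\le\tilde O\Big(S\sqrt{AKT}+(1+\alpha\kappa)^{1/4}\sqrt{SA\,KT\kappa}+SA\,(T+\alpha T^2)\Big).$$

*Proof.* Recursion (2) selects only affordable actions, whatever the model. The regret bound follows from the decomposition and Lemmas 2 and 3. ∎

**Corollary 1 (Several slices).** *Suppose that there are $m$ slices whose losses add. Slice $i$ has its own $H$-trackable MDP and draws only on coordinate $i$ of the budget. Then the bound of Theorem 2 holds with $\kappa=1$, even when $f_k$ and $\mathcal B$ couple the slices.*

*Proof.* Run Algorithm 2 on each slice, and end the common epoch whenever one slice does. This multiplies the bound on the number of epochs by $m$. Lemma 2 applies slice by slice. The estimate $\sum_i\tilde L_{k,i}(b_i)$ has defect $\lesssim1$ by Theorem 1(a), so the proof of Lemma 3 applies with $\kappa=1$. ∎

### E. Matching Lower Bound

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $K\ge1$, $m\ge1$ and $\alpha\ge0$. For every algorithm obeying (1), some instance with $S\le4$, $A\le12$, $H=\theta=1$, $D=\beta=2$, $F=5$ and $\mathcal B=[0,2T]^m$ has*
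$$\mathrm{Reg}\ge c\big(\sqrt{KT\kappa}+T\big).$$
*For $m\ge2$, this holds even if the algorithm knows $P$.*

*Proof sketch.* In the shaping example, take $\epsilon$ of order $T^{-1/4}$. At a suitable signaling price, two budgets at distance of order $T^{3/4}$ are both exactly optimal. Random price fluctuations then favor one of them in hindsight by order $T^{3/4}\sqrt K$. The complete proof is in Appendix D. ∎

Fix all parameters other than $K,T,\alpha$ so that the class contains these instances. Theorems 2 and 3 then give the following rates for $T\ge T_0$.

| Resources | Minimax regret | Range in which the bounds match |
|---|---|---|
| $m=1$ | $\tilde\Theta(\sqrt{KT}+T)$ | $\alpha=O(1/T)$ and all $K$; or $\alpha=O(1)$ and $K\ge T^3$ |
| $m\ge2$ | $\tilde\Theta(T^{3/4}\sqrt K+T)$ | $\alpha=O(1/T)$ and all $K$; or $\alpha=O(T^{-1/2})$ and $K\ge T^{3/2}$ |

## VI. Conclusion and Future Work

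We determined the minimax regret, in both time scales, of provisioning and scheduling with hard budgets and persistent state. The rate is set by the convexity defect of the scheduling loss. The defect is bounded when each scheduler draws on one budget, and can reach order $\sqrt T$ when a scheduler draws on two. Expected constraints hide this distinction, because they make the loss convex for any number of resources.

Three questions remain. For $m\ge2$ and constant $\alpha$, our bounds place the coefficient of $\sqrt K$ between $T^{3/4}$ and $T^{7/8}$. We have not optimized the dependence on $S$, $H$ or $m$. Finally, it is open how the defect affects regret against time-varying budgets.

## Appendix A: Proofs of Lemma 1 and Theorem 1(a), (b)

By rescaling the loss, we may take $\Lambda=1$.

### A. Proof of Lemma 1

It suffices to prove (3) for integer $r,r'$. We use backward induction on $t$. The case $t=T+1$ follows from admissibility.

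Let $a$ be optimal at $(s,r)$. If $s\ne s'$, take $a'$ and the coupling from Definition 1. If $s=s'$, take $a'=a$ and identical next states. In both cases,
$$l(s',a')-l(s,a)+\mathbb E\varphi(\sigma,\sigma')\le\varphi(s,s').$$
Write $d=d(s,a)$ and $d'=d(s',a')$, so that $d'\le d$.

- If $d'\le r'$, play $a'$ at $(s',r')$. Since $(r-d)-(r'-d')\le r-r'$, the induction hypothesis gives (3).
- Otherwise, some coordinate has $r_i'<d_i'\le d_i\le r_i$. Play the idle action at $(s',r')$. The deficit $\|(r-r')^+\|_1$ falls by at least one, which releases $H+1$. This pays for a loss difference of at most $1$ and a next value of $\varphi$ of at most $H$.

This proves (3).

Define $\mathcal T_bh=V_1^h(\cdot,b)$. This map is continuous, is monotone, and commutes with adding constants. By (3), it preserves admissibility. Fix a state $s_0$. The admissible $h$ with $h(s_0)=0$ form a nonempty compact convex set, which $h\mapsto\mathcal T_bh-(\mathcal T_bh)(s_0)$ maps into itself. Brouwer's theorem gives (4).

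Iterating (4) gives $\mathcal T_b^jh_b=jL(b)+h_b$. Since $\max h_b-\min h_b\le H$, we get $|\mathcal T_b^j0-jL(b)|\le H$. Finally $J_K(b)=(\mathcal T_b^K0)(s_{1,1})$ by dynamic programming, so $j=1$ and $j=K$ give (5). ∎

In the rest of this appendix, $V_t=V_t^0$.

### B. One Resource

Put $C=2H+(H+1)D$. We show that for all states $s,s'$ and reals $u\ge y\ge0$ and $z\ge0$,
$$V_t(s,u)+V_t(s',y+z)\le V_t(s,u+z)+V_t(s',y)+C.\tag{7}$$
This is clear for $t=T+1$. Assume it for $t+1$.

*Case $u<y+D$.* By (3),
$$V_t(s,u)\le V_t(s',y)+H,\qquad V_t(s',y+z)\le V_t(s,u+z)+H+(H+1)D.$$
Adding these gives (7).

*Case $u\ge y+D$.* Let $a$ be optimal at $(s,u+z)$ and $a'$ optimal at $(s',y)$, with consumptions $d$ and $d'$. Then $a$ is affordable at $(s,u)$ because $u\ge D$, and $a'$ is affordable at $(s',y+z)$. Use these actions on the left side of (7). Both sides then have the same immediate losses and the same next-state laws. Since $u-d\ge y\ge y-d'\ge0$, the induction hypothesis applies to $(u-d,\,y-d',\,z)$ for every pair of next states. This gives (7).

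Taking $s=s'$ and $u=y+z$ shows that $V_1(s,\cdot)$ has defect at most $C/2$. By (5), $\mathrm{def}(L)\le C/2+2H$. ∎

### C. Several Resources

We mollify a Bellman inequality, a device used by Krylov for difference schemes [17]. Let $R=\sqrt T$, and fix a smooth probability density $\psi$ with compact support in $(0,1)^m$. For $c\ge-D\mathbf 1$, define
$$\bar V_t(s,c)=\int V_t(s,\,c+D\mathbf 1+Rz)\,\psi(z)\,dz .$$
Each derivative in $c$ can be moved onto $\psi$, which produces a factor $1/R$. By (3), changing $s$ changes $V_t$ by at most $H$, and $V_t$ varies by $\lesssim R$ over the region of integration. Since $\int\nabla^2\psi=0$, it follows that
$$\|\nabla\bar V_t(s,c)-\nabla\bar V_t(s',c)\|\lesssim1/R,\qquad\|\nabla^2\bar V_t(s,c)\|\lesssim1/R.$$
Taylor's theorem therefore gives $C'\lesssim1$ such that, for $c\ge0$ and $\|e\|_\infty\le D$,
$$\bar V_t(s,c+e)+\bar V_t(s',c-e)\le\bar V_t(s,c)+\bar V_t(s',c)+C'/R.\tag{8}$$
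For $c\ge0$, every action is affordable throughout the integral. Hence for every $a$,
$$\bar V_t(s,c)\le l(s,a)+\mathbb E_{\sigma\sim P(\cdot\mid s,a)}\bar V_{t+1}\big(\sigma,c-d(s,a)\big).\tag{9}$$

We claim that for all $s,s'$ and $x,y\ge0$, with $c=(x+y)/2$,
$$\bar V_t(s,c)+\bar V_t(s',c)\le V_t(s,x)+V_t(s',y)+C'(T+1-t)/R.$$
This is clear for $t=T+1$. For the induction step, let $a,a'$ be optimal at $(s,x)$ and $(s',y)$, with consumptions $d,d'$. Apply (9) with these two actions. The resulting budgets $c-d$ and $c-d'$ equal $\hat c\pm(d'-d)/2$, where $\hat c\ge0$ is the midpoint of $x-d$ and $y-d'$. By (8), both can be replaced by $\hat c$ at a cost of $C'/R$. The induction hypothesis then proves the claim.

By (3), $V_1(s,c)-\bar V_1(s,c)\lesssim R$. So $V_1(s,\cdot)$ has defect $\lesssim R+T/R=2\sqrt T$, and (5) transfers this bound to $L$. ∎

## Appendix B: Proof of Lemma 2

### A. High Probability Event

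Let $\mathcal G$ be the event that, for every pair $(s,a)$ and every $j\le KT$, the empirical law of its first $j$ transitions is within total variation $\sqrt{S\iota/j}$ of $P(\cdot\mid s,a)$. Hoeffding's inequality and a union bound over subsets of states give
$$\Pr(\mathcal G^c)\le SAKT\cdot2^Se^{-2S\iota}\le1/(KT).$$
On $\mathcal G$, the true kernel is a valid choice in step 1 of Algorithm 2. Hence $\mathrm{TV}(P,\tilde P)\le\rho$ at every pair in every epoch.

### B. Optimism

Work on $\mathcal G$ and fix $b$. By (3), the true function $V_{t+1}^{h_b}(\cdot,r)$ has oscillation at most $H$. Therefore
$$\tilde l+\tilde PV_{t+1}^{h_b}\le l+PV_{t+1}^{h_b}.$$
Backward induction shows that the model's episode operator satisfies $\tilde{\mathcal T}_bh_b\le L(b)+h_b$. Iterating $j$ times, dividing by $j$ and letting $j\to\infty$ gives $\tilde L_k(b)\le L(b)$.

Outside $\mathcal G$, we still have $\tilde L_k\le T$ and $L\ge0$. By (5) and (6), for every $b\in\mathcal B$,
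$$\mathbb E\,\Phi^*_{K+1}\le\sum\nolimits_kf_k(b)+mF+\beta\big(J_K(b)+H+1\big).$$
Thus $\mathrm{(III)}\lesssim1$.

### C. Scheduling Regret

Within episode $k$, let $\tilde V_t$ be the model's value function with terminal cost $\tilde h_k$, and let $r_t$ be the remaining budget. The chosen action attains the minimum in (2). Also, $\tilde V_{t+1}(\cdot,r)$ has oscillation at most $H(H+1)$. Conditionally on the history up to $(s_t,a_t)$,
$$l(s_t,a_t)\le\tilde V_t(s_t,r_t)-\mathbb E\,\tilde V_{t+1}(s_{t+1},r_{t+1})+H\rho+H(H+1)\,\mathrm{TV}(P,\tilde P),$$
where the last two terms are evaluated at $(s_t,a_t)$. Sum over all slots, and use (4) and the bound on $\Pr(\mathcal G^c)$. This gives
$$\frac{\mathrm{(I)}}\beta\le\mathbb E\sum_k\big[\tilde h_k(s_{k,1})-\tilde h_k(s_{k+1,1})\big]+H(H+2)\,\mathbb E\sum_{k,t}\rho(s_{k,t},a_{k,t})+H(H+1).$$

A pair that ends an epoch at least doubles its value of $N+1$. So the number $Q$ of epochs satisfies
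$$Q\le1+SA\log_2(KT+1)\lesssim SA\iota.\tag{10}$$
The first sum above telescopes along each run of episodes with a common model and budget. It is therefore at most $H(H+1)(Q+M)$.

In the second sum, the final episodes of the epochs contribute at most $TQ$. In any other episode, the $j$-th overall visit to a pair has $j\le2N$, so it contributes at most $2\sqrt{2S\iota/j}$. Summing over $j$ and applying Cauchy–Schwarz over the pairs gives $\lesssim S\sqrt{AKT\iota}$. ∎

## Appendix C: Proof of Lemma 3

### A. Properties of the Estimated Costs

Every model is $H$-trackable with losses in $[-H,1]$. So (3), (5) and Theorem 1 give $C_1\lesssim1$ such that, on every sample path and for all $k$ and $x,y\in\mathcal B$,
$$|g_k(x)-g_k(y)|\le C_1(1+\|x-y\|),\tag{11}$$
$$g_k\Big(\frac{x+y}2\Big)\le\frac{g_k(x)+g_k(y)}2-\frac\theta{8T}\|x-y\|^2+C_1\kappa.\tag{12}$$

A standard argument [18] extends (12) to general averages. Let $\Delta$ be the supremum of
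$$g_k\big((1-u)x+uy\big)-(1-u)g_k(x)-ug_k(y)$$
over $x,y\in\mathcal B$ and $u\in[0,1]$. It is finite by (11). By symmetry we may take $u\le1/2$. Then $(1-u)x+uy$ is the midpoint of $x$ and $(1-2u)x+2uy$. Hence $\Delta\le C_1\kappa+\Delta/2$, that is, $\Delta\le2C_1\kappa$.

By Carathéodory's theorem, any average of the points $(x,g_k(x))$ is an average of at most $m+2$ of them. So for every distribution $\mu$ on $X$,
$$g_k\Big(\sum\nolimits_x\mu(x)x\Big)\le\langle\mu,g_k\rangle+2(m+1)C_1\kappa.\tag{13}$$

### B. Auxiliary Lemma

**Lemma 4.** *Let $p$ be a strictly positive distribution on $X$, let $0<\tau\le1/2$, and let $\mu(x)\propto(p(x)/\omega_x)^{1/\tau}$ with independent $\omega_x\sim\mathrm{Exp}(1)$. Then*
$$\mathbb E[\mu(x)\mu(y)]\le32\,\tau\,p(x)p(y)\quad(x\ne y),\qquad\Pr\big(\max\mu<1-\delta\big)\le\tau\ln(|X|/\delta).$$

*Proof.* The variables $Y_z=\omega_z/p(z)$ are independent exponentials with rates $p(z)$, and $\mu(z)\propto Y_z^{-1/\tau}$. Put $\bar p=p(x)+p(y)$ and $Z=\min_{z\ne x,y}Y_z$. Then $Z$ is exponential with rate $1-\bar p$, with $Z=\infty$ if $\bar p=1$.

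Suppose that $Y_x=u\le v=Y_y$. Since $2/\tau\ge4$,
$$\mu(x)\mu(y)=(u/v)^{1/\tau}\mu(x)^2\le(u/v)^{1/\tau}\min\{1,(Z/u)^4\}.$$
The joint density of $(Y_x,Y_y)$ there is at most $p(x)p(y)e^{-\bar pu}$, and $\int_u^\infty(u/v)^{1/\tau}dv\le2\tau u$. So the region $u\le v$ contributes at most $2\tau p(x)p(y)$ times
$$\int_0^\infty ue^{-\bar pu}\,\mathbb E\min\{1,(Z/u)^4\}\,du\le\min\Big\{\frac1{\bar p^2},\ \mathbb EZ^2\Big\}=\min\Big\{\frac1{\bar p^2},\frac2{(1-\bar p)^2}\Big\}\le8.$$
The region $v\le u$ is symmetric. This proves the first bound.

For the second bound, let $Y_{(1)}\le Y_{(2)}$ be the two smallest values, and put $c=(|X|/\delta)^\tau$. If $Y_{(2)}\ge cY_{(1)}$, then $\max\mu\ge1-\delta$. This event has probability
$$\sum_x\frac{p(x)}{p(x)+c(1-p(x))}\ge\frac1c\ge1-\ln c.\qquad∎$$

### C. Analysis of One Block

Condition on the history before the draw of $\omega$ in a block with first episode $k_0$ and nominal length $n$. By construction, $n\le k_0-1$.

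The actual last episode $k_1$ of the block may depend on $\omega$. To handle this, define $g_k,\mu_k,b_k$ on the whole nominal block, truncated at $K$, as if the model were never updated. They agree with the actual quantities up to $k_1$. All error terms below are nonnegative, so we may sum them over the whole nominal block.

If the block opens an epoch, we also condition on $s_{k_0,1}$, which is independent of $\omega$. The model is then fixed, and so the functions $g_k$ are deterministic.

For $v=k+u$ with $u\in[0,1]$, put $\Phi_v=\Phi_k+ug_k$ and $\Phi_v^*=\min_X\Phi_v$. Define distributions on $X$ by $p_v\propto e^{-\eta\Phi_v}$ and $\mu_v\propto(p_v/\omega)^{1/\tau}$.

*Step 1 (Localization).* Let $\Gamma(x)=\Phi_v(x)-\Phi_v^*$. The function $\Phi_v$ is a sum of functions $g_j$ with total weight $v-1\ge n$. Sum (12) over them and apply (6) at the midpoint. For $x,y\in X$, this gives
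$$\|x-y\|^2\lesssim T\Big(\kappa+\frac{\Gamma(x)+\Gamma(y)}n\Big).$$
Since $p_v(x)\le e^{-\eta\Gamma(x)}$, the set $\{\eta\Gamma>\ln|X|+z\}$ has $p_v$-mass at most $e^{-z}$. Hence $\sum_xp_v(x)\Gamma(x)^2\lesssim\iota^2/\eta^2$.

Put $W=T\big(\kappa+\iota/(\eta n)\big)\ge1$. Lemma 4 now yields
$$\mathbb E\sum_{x\ne y}\mu_v(x)\mu_v(y)\,(1+\|x-y\|)^{2j}\lesssim\tau W^j,\qquad j=1,2.\tag{14}$$
The definitions of $\eta$ and $\tau$, together with $\kappa\le T$, give
$$\eta nW\le\frac1\eta+T\iota,\qquad n\tau\kappa\le\frac1\eta,\qquad n\tau\ge\frac12.\tag{15}$$

*Step 2 (Provisioning cost).* Define
$$\Psi(v)=-\frac\tau\eta\ln\sum_x\big(e^{-\eta\Phi_v(x)}/\omega_x\big)^{1/\tau}.$$
For all $v$ at once,
$$|\Psi(v)-\Phi_v^*|\le\big(\ln|X|+\max\nolimits_x|\ln\omega_x|\big)/\eta.$$
Since $\Pr(|\ln\omega_x|>z)\le2e^{-z}$, the right side has expectation $\lesssim\iota/\eta$.

On $[k,k+1]$ we have $\Psi'=\langle\mu_v,g_k\rangle$ and $\Psi''=-(\eta/\tau)\mathrm{Var}_{\mu_v}(g_k)$. Therefore
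$$\langle\mu_k,g_k\rangle\le\Psi(k+1)-\Psi(k)+\frac\eta\tau\int_k^{k+1}\mathrm{Var}_{\mu_v}(g_k)\,dv.$$
By (11) and (14), the last term has expectation $\lesssim\eta W$.

In a settled episode, (11) gives $g_k(b_k)-\langle\mu_k,g_k\rangle\lesssim\delta T\le1/K$. In an unsettled episode, this difference is $\lesssim\kappa$ by (13). By Lemma 4, an episode is unsettled with probability $\lesssim\tau\iota$. Summing and using (15),
$$\mathbb E\Big[\sum_{k=k_0}^{k_1}g_k(b_k)-\big(\Phi^*_{k_1+1}-\Phi^*_{k_0}\big)\Big]\lesssim\frac\iota\eta+T\iota.\tag{16}$$

*Step 3 (Switching cost).* Let $\bar b_v=\sum_x\mu_v(x)x$. On $[k,k+1]$,
$$\frac{d\bar b_v}{dv}=-\frac\eta{2\tau}\sum_{x\ne y}\mu_v(x)\mu_v(y)\big(g_k(x)-g_k(y)\big)(x-y).$$
Cauchy–Schwarz, (11) and (14) give $\mathbb E\|\bar b_{k+1}-\bar b_k\|^2\lesssim\eta^2W^2/\tau$. Multiplying by $\alpha$ and summing over the block gives
$$\frac{\alpha n\eta^2W^2}\tau\lesssim\frac{\alpha T\kappa}{\chi^2}(2+\eta n\kappa)+\frac{\alpha T^2\iota^2}{n\tau}\lesssim\frac1\eta+\alpha T^2\iota^2.$$
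The last step uses $\eta nT\kappa=1/(\chi^2\eta)$, $\alpha\kappa\le\chi^4$ and (15).

We always have $\|b_k-\bar b_k\|\lesssim1/K$, and the first move of the block costs $\lesssim\alpha T^2$. So the expected switching cost of the block is $\lesssim1/\eta+\alpha T^2\iota^2$.

*Step 4 (Number of changes).* Suppose that $b_{k+1}\ne b_k$ inside the block. Then either one of the two episodes is unsettled, or $\|\mu_{k+1}-\mu_k\|_1\ge1$. We have
$$\Big\|\frac{d\mu_v}{dv}\Big\|_1\le\frac\eta\tau\sum_{x\ne y}\mu_v(x)\mu_v(y)\,|g_k(x)-g_k(y)|.$$
By (11), (14) and Markov's inequality, the second alternative has probability $\lesssim\eta W$. The expected number of changes in the block is thus
$$\lesssim1+n\tau\iota+\eta nW\lesssim\iota/\eta+T\iota.$$

### D. Summation over Blocks

Each bound in Steps 2–4 is $\lesssim\iota\chi\sqrt{nT\kappa}+\iota^2(T+\alpha T^2)$, conditionally on the start of the block.

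An epoch of $K'$ episodes has blocks of nominal lengths $1,2,\dots,2^j$ with $2^j\le K'$. So on every sample path there are $\lesssim Q\iota$ blocks, and their lengths satisfy $\sum\sqrt n\lesssim\sqrt{QK}$.

The terms $\Phi^*$ in (16) telescope to $\Phi^*_{K+1}-\Phi_2^*$. For the first episode,
$$g_1(b_1)-\Phi_2^*+\alpha\|b_1\|^2\lesssim T+\alpha T^2.$$
Taking expectations and using (10) proves Lemma 3. ∎

## Appendix D: Proofs of Theorem 1(c) and Theorem 3

Let $Z_n$ be a simple symmetric random walk, and put $c_0=1/\sqrt{2\pi}$. We use the standard estimates
$$\tfrac12\mathbb E|Z_n|=c_0\sqrt n+O(1),\qquad\mathbb E|Z_n|\ge\sqrt{n/2}.$$
In this appendix, a budget for two resources is written $(x,y)$.

### A. The Shaping Instance

Let $\epsilon=T^{-1/4}/2$ and $w=\epsilon T=T^{3/4}/2$. A state is a demand vector in $\{(0,0),(2,0),(1,0),(1,1)\}$.

An action consists of a service vector $d\in\{0,1,2\}\times\{0,1\}$, which is also its consumption, and a mode. The loss is $\frac12\|(s-d)^+\|_1$. With $\beta=2$, each unserved unit therefore costs one. The next state depends only on the mode:

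- In *raw* mode, it is $(0,0)$ or $(2,0)$ with equal probability.
- In *shaped* mode, it is $(1,1)$ with probability $\epsilon$ and $(1,0)$ otherwise.

A copy that serves nothing and selects the same mode catches up in one step. So $H=1$.

Let $P_o$ be the next-state law of mode $o$. The last mode of an episode affects only the next state, so $\mathcal T_bh=V_1^0(\cdot,b)+\min_oP_oh$. By (4), $h_b$ equals $V_1^0(\cdot,b)$ up to a constant, and
$$L(b)=\min\nolimits_o\mathbb E_{s\sim P_o}V_1^0(s,b).\tag{17}$$
Thus $2L(b)$ is the least expected unserved demand over $T$ slots, when the scheduler chooses the mode that generates each slot.

**Lemma 5.** *Uniformly in $x,y\ge0$, with $u=y/w$,*
$$\frac x2+2L(x,y)\ge\frac T2+c_0\sqrt{(1-u)^+T}-O(T^{3/8}).$$
*Also, $2L(T,0)\le c_0\sqrt T+O(1)$ and $2L(T,w)=O(T^{3/8})$.*

*Proof.* Fix a scheduler. Let $\nu$ be its number of raw slots, and let $N_1,N_2$ be the total demands. The unserved demand is at least $(N_1-x)^++(N_2-y)^+$.

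Index the raw outcomes by their order of occurrence, so that $N_1=T+Z_\nu$. Put the shaped outcomes and the scheduler's randomness into the initial $\sigma$-field. Then $\nu$ is a bounded stopping time of $Z$. In particular $\mathbb EN_1=T$, so with $z=x-T$,
$$\frac x2+\mathbb E(N_1-x)^+=\frac T2+\frac12\mathbb E|Z_\nu-z|.$$

Let $n=\lfloor(1-u)^+T\rfloor$ and $U=\mathbb E(T-\nu-uT)^+$. Then
$$\mathbb E(Z_n-Z_{\nu\wedge n})^2=\mathbb E(n-\nu)^+\le U.$$
The process $|Z_j-z|$ is a submartingale, and $Z_n$ is symmetric. Hence
$$\mathbb E|Z_\nu-z|\ge\mathbb E|Z_{\nu\wedge n}-z|\ge\mathbb E|Z_n-z|-\sqrt U\ge\mathbb E|Z_n|-\sqrt U.$$

Next, $N_2-\epsilon(T-\nu)$ is a sum of martingale differences with second moment at most $w$. Since $y=\epsilon uT$,
$$\mathbb E(N_2-y)^+\ge\epsilon U-\sqrt w.$$
Add these bounds and use $\epsilon U-\frac12\sqrt U\ge-1/(16\epsilon)$. This proves the lower bound.

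For the upper bounds, serve greedily. With budget $(T,0)$ and only raw slots, the unserved demand is $Z_T^+$. With budget $(T,w)$ and only shaped slots, it is $(N_2-\lfloor w\rfloor)^+$, whose mean is at most $\sqrt w+1$. ∎

*Proof of Theorem 1(c).* Apply Lemma 5 at $(T,0)$, $(T,w)$ and their midpoint. The defect is at least
$$\Big(\frac{c_0}2\Big(\frac1{\sqrt2}-\frac12\Big)-o(1)\Big)\sqrt T.$$
The constant exceeds $0.041$, so the defect is at least $\sqrt T/25$ for large $T$. Any further resources are left unused. ∎

### B. Two Distant Optimal Budgets

For $q\in[0,1]$, define on $[0,2T]^2$
$$f^q(x,y)=\frac x2+q\sqrt T\,\frac yw+\frac{(x-T)^2+y^2}{2T},\qquad G_q=\frac{f^q+2L-T/2}{\sqrt T}.$$
By Lemma 5, uniformly in $q$ and the budget,
$$G_q(x,y)\ge c_0\sqrt{(1-u)^+}+\frac{u^2}8+qu-o(1),$$
$$G_q(T,0)\le c_0+o(1),\qquad G_q(T,w)\le\frac18+q+o(1).$$

For $u\in[1/3,2/3]$, the value $G_q(x,y)$ therefore exceeds $(1-u)G_q(T,0)+uG_q(T,w)$ by at least
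$$c_0\big(\sqrt{1-u}-(1-u)\big)-\frac{u(1-u)}8-o(1)\ge0.059-0.032-o(1).$$
So for large $T$, no minimizer of $G_q$ lies in this strip, whatever the value of $q$.

Let $G^-(q)$ and $G^+(q)$ be the minima of $G_q$ over $u\le1/3$ and over $u\ge2/3$. They are attained, because $L$ is a nonincreasing function of $\lfloor b\rfloor$ and hence lower semicontinuous. Both are continuous in $q$. For large $T$,
$$G^-(0)\ge c_0\sqrt{2/3}-o(1)>\tfrac18+o(1)\ge G^+(0),$$
$$G^-(1)\le c_0+o(1)<\tfrac23-o(1)\le G^+(1).$$
Hence $G^-(q)=G^+(q)$ for some $q$. For this $q$, the function $f^q+2L$ has two global minimizers $(x',y')$ and $(x'',y'')$ with $y''-y'\ge w/3$. Call the minimum value $v^*$.

### C. Proof of Theorem 3

*The term $T^{3/4}\sqrt K$ for $m\ge2$.* We use the familiar principle that non-unique minimizers force regret of order $\sqrt K$ [19]. Let
$$f_k(x,y)=f^q(x,y)+\xi_ky,$$
where the $\xi_k$ are independent uniform signs. For $m>2$, add $b_i^2/(2T)$ for each unused coordinate $i$. These costs satisfy the assumptions with $\theta=1$ and $F=5$.

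The budget $b_k$ is independent of $\xi_k$ and is chosen before $s_{k,1}$ is seen. By (17), for $k\ge2$ the conditional expected loss of episode $k$ is at least $L(b_k)$. For $k=1$, it is at least $L(b_1)-1$ by (5). So every algorithm, even one that knows $P$, has expected total cost at least $Kv^*-2$.

Put $\Xi=\sum_k\xi_k$. By (5),
$$\mathbb E\,\mathrm{OPT}\le Kv^*+2+\mathbb E\min\{y'\Xi,\,y''\Xi\}=Kv^*+2-\frac{y''-y'}2\,\mathbb E|\Xi|.$$
Some fixed sign sequence therefore has
$$\mathrm{Reg}\ge\frac w6\sqrt{\frac K2}-4\ge\frac{T^{3/4}\sqrt K}{20}$$
for all $K\ge1$, once $T$ is large.

*The term $\sqrt{KT}$ for $m=1$.* Take states $\{0,1\}$ and two actions, with $d\equiv0$, $l(s,a)=s$ and $f_k(b)=b^2/(2T)$. Let the next state be Bernoulli, with a mean that depends only on the action. This kernel is $1$-trackable, and scheduling is a two-armed Bernoulli bandit with $KT-1$ pulls. For every algorithm, some pair of means forces expected regret $\Omega(\sqrt{KT-1})$ against the better arm [20, proof of Theorem 5.1].

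*The term $T$.* Take $l\equiv0$ and $d\equiv0$. Let $f_k(b)=\|b-zT\mathbf e_1\|^2/(2T)$ for all $k$, with $z$ uniform on $\{0,1\}$. Then $\mathrm{OPT}=0$, while the first episode costs at least $T/8$ in expectation.

For a given algorithm, take whichever of the two applicable instances has the larger regret. This proves Theorem 3. ∎
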